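\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\ip}[2]{\bigl\langle #1,\,#2\bigr\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{E}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}[section]

\title{A Short Convergence Proof for the FedSUM Family\\ under Arbitrary Client Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
You and Pu gave a convergence rate for three federated learning methods, FedSUM-B, FedSUM and FedSUM-CR, that holds for every participation sequence and needs no bound on data heterogeneity. Their proof treats the three methods separately and uses seventeen lemmas. We prove the same theorem for all three at once with three short lemmas. The assumptions and learning rates are unchanged, and the leading constant drops from $30$ to $17$. The main observation is that the drift of a client, indexed by its own visits to the server, obeys a scalar recursion whose inputs come from disjoint sets of rounds.
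\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model on data held by many clients \citep{mcmahan2017}. Two features make the analysis difficult. Under irregular \textbf{client participation}, the server may not hear from a client for many rounds. Under \textbf{data heterogeneity}, the other clients cannot stand in for the absent one, and local updates pull each client toward its own objective.

The FedSUM family of \citet{you2025} responds to both. The server moves along the average of the latest gradients of all clients, and each client corrects its local steps using a recent value of that average. An analysis must then control three errors: stored gradients are stale, their noise is correlated with the current model, and they are evaluated at local models that have drifted from the server's. The drift is the hardest, because it depends on the correction, which depends on earlier drift. This paper shows that one recursion controls the drift and one path length controls the other two errors.

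\subsection{Main Results and Contributions}

\begin{itemize}
\item \textbf{One Proof for Three Algorithms:} We prove Theorem~4.1 of \citet{you2025} at full strength. Each of our constants is at most the original one, and no result of that paper is used.
\item \textbf{A Scalar Recursion for the Drift:} The original drift estimates (Lemmas~D.4 and~E.4 there) split a squared norm into six terms and sum each over rounds, clients and local steps, tracking the last and second-to-last participation times. We fix one client and list its visits. The triangle inequality then gives the recursion \eqref{eq:recursion}, which is summed in one line.
\item \textbf{One Path Length for Staleness and Noise:} Both remaining errors are bounded by the distance the server has travelled since its oldest stored gradient was computed. They are absorbed together in \eqref{eq:window}. As a by-product, weighting this distance removes the logarithmic factors from the leading term under random participation.
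\end{itemize}

\subsection{Related Works}

\textbf{Methods with stored gradients.}
MIFA \citep{gu2021} reuses the latest update of each client. Its nonconvex analysis assumes Lipschitz Hessians, bounded noise and bounded gradient dissimilarity. Without local steps, averages of stale stochastic gradients are analyzed by \citet{wang2023} for strongly convex objectives and by \citet{wang2024} for nonconvex ones, in terms of the maximum delay. \citet{zhu2026} give a short unified analysis of SAG, SAGA and IAG, where component gradients are exact and there are no local steps. Control variables for local steps were introduced in SCAFFOLD \citep{karimireddy2020}. The only earlier proof of the FedSUM theorem that we know is the original one.

\textbf{Proof techniques.}
We keep the standard outer argument used by \citet{you2025}: apply the descent inequality, polarize the inner product, and let the resulting negative square absorb the errors. Bounding the drift partly by itself is also a feature of their proof. Reused noise is handled by subtracting the gradient at the oldest relevant model, a device found in \citet{wang2024} and \citet{you2025}. Bounding staleness by a sum of recent steps is classical for incremental aggregated gradients \citep{gurbuzbalaban2017,zhu2026}. Our contribution is the visit-by-visit treatment of the drift and the merging of the other estimates into one.

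\subsection{Problem Setup}

Let $\cN=\{1,\dots,N\}$ and let $\norm{\cdot}$ be the Euclidean norm. The task is to minimize
\[
f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\E_{\xi\sim\cD_i}F_i(x;\xi),\qquad x\in\mathbb{R}^d .
\]
For a starting point $x^{(0)}$, put $\Delta_f=f(x^{(0)})-\inf f$ and $F_0=\frac1N\sum_i\norm{\nabla f_i(x^{(0)})}^2$. We take $0<\Delta_f<\infty$, since otherwise $x^{(0)}$ is optimal or the bound is void.

\begin{assumption}[Smoothness]\label{a:smooth}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{a:var}
For all $i$ and $x$, a sample $\xi\sim\cD_i$ satisfies $\E\nabla F_i(x;\xi)=\nabla f_i(x)$ and $\E\norm{\nabla F_i(x;\xi)-\nabla f_i(x)}^2\le\sigma^2$. All samples are drawn independently.
\end{assumption}

\section{Arbitrary Client Participation}\label{sec:participation}

Let $\cS_t\subseteq\cN$ be the set of clients active in round $t=0,\dots,T-1$. The sequence $\{\cS_t\}$ is arbitrary. If it is random, it is independent of the samples, as is implicit in \citet[Lemma~B.1]{you2025}. Expectations are conditional on $\{\cS_t\}$ unless stated otherwise.

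Let $a_{i,t}$ be the last round $p\le t$ with $i\in\cS_p$, or $-1$ if there is none. The \textbf{delay metrics} are
\[
\tau_t=\max_{i\in\cN}\,(t-a_{i,t}),\qquad \tau_{\max}=\max_{0\le t<T}\tau_t,\qquad \tau_{\avg}=\frac1T\sum_{t=0}^{T-1}\tau_t .
\]
The \textbf{visits} of a client $i$ are the rounds $t_1<\dots<t_m$ in which it is active, where $m=0$ is allowed. Put $t_0=-1$ and $t_{m+1}=T$. Then $a_{i,t}=t_j$ for $t_j\le t<t_{j+1}$, so
\begin{equation}\label{eq:gap}
1\le t_{j+1}-t_j\le\tau_{\max}+1,\qquad j=0,\dots,m .
\end{equation}

\section{The FedSUM Family in a Common Form}\label{sec:family}

We restate Algorithms~1--3 of \citet{you2025}. They have learning rates $\eta_g,\eta_l>0$ and use $K$ samples per visit. Write $\gamma=\eta_g\eta_lK$.

\textbf{Shared updates.}
Client $i$ stores a vector $h_i^{(t)}$, with $h_i^{(0)}=0$. When active, it computes $g_i^{(t,k)}=\nabla F_i(x_i^{(t,k)};\xi_i^{(t,k)})$ for $0\le k<K$, starting from $x_i^{(t,0)}=x^{(t)}$, and stores
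\[
h_i^{(t+1)}=\frac1K\sum_{k=0}^{K-1}g_i^{(t,k)} .
\]
(The original pseudocode recovers this average from the displacement of the local model.) An inactive client keeps $h_i^{(t+1)}=h_i^{(t)}$. The server accumulates the differences $h_i^{(t+1)}-h_i^{(t)}$ in $y^{(t)}=\sum_ih_i^{(t+1)}$ and sets
\begin{equation}\label{eq:server}
x^{(t+1)}=x^{(t)}-\gamma v^{(t)},\qquad v^{(t)}:=\frac{y^{(t)}}{N}=\frac1N\sum_{i=1}^Nh_i^{(t+1)} .
\end{equation}
With $x^{(-1)}:=x^{(0)}$ and $v^{(-1)}=0$, this also holds for $t=-1$.

\textbf{Local updates.}
\textbf{FedSUM-B} evaluates all its gradients at $x_i^{(t,k)}=x^{(t)}$. The other two methods take the steps $x_i^{(t,k+1)}=x_i^{(t,k)}-\frac{\eta_l}{N}(g_i^{(t,k)}+y_i^{(t)})$ with a correction $y_i^{(t)}=Nw_i^{(t)}-h_i^{(t)}$. That is,
\begin{equation}\label{eq:local}
x_i^{(t,k+1)}=x_i^{(t,k)}-\eta_l\Bigl(w_i^{(t)}+\frac{g_i^{(t,k)}-h_i^{(t)}}{N}\Bigr).
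\end{equation}
Writing $b=a_{i,t-1}$ for the previous visit, the two choices are
\[
\textbf{FedSUM: }\ w_i^{(t)}=v^{(t-1)},\qquad\quad
\textbf{FedSUM-CR: }\ w_i^{(t)}=\frac{x^{(b)}-x^{(t)}}{\gamma(t-b)}=\frac1{t-b}\sum_{p=b}^{t-1}v^{(p)} .
\]
The proof uses only that $w_i^{(t)}$ is a convex combination of $v^{(b)},\dots,v^{(t-1)}$ whose weights do not depend on the samples.

\section{Convergence Results}\label{sec:results}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:smooth} and~\ref{a:var} hold. Fix a participation sequence and any $\tau\ge\max\{1,\tau_{\max}\}$, and set
\[
\eta_g=\frac1{\sqrt\tau},\qquad
\eta_l=\min\left\{\frac1{10\sqrt\tau KL},\ \frac{\sqrt{N\tau\Delta_f}}{\sqrt{\max\{1,\tau_{\avg}\}KTL\sigma^2}}\right\},
\]
where the second entry is $+\infty$ if $\sigma=0$. Then FedSUM-B, FedSUM and FedSUM-CR satisfy
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(x^{(t)})}^2
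\le\frac{17\sqrt{\max\{1,\tau_{\avg}\}L\sigma^2\Delta_f}}{\sqrt{NKT}}+\frac{\tau(20L\Delta_f+3F_0)}{T}.
\end{equation}
\end{theorem}

Theorem~4.1 of \citet{you2025} uses these learning rates with $\tau=\tau_{\max}$, which presupposes $\tau_{\max}\ge1$. It asserts the bound
\[
\frac{30\sqrt{(1+\tau_{\avg})L\sigma^2\Delta_f}}{\sqrt{NKT}}+\frac{20\tau_{\max}(L\Delta_f+F_0)}{T},
\]
which follows from \eqref{eq:main} term by term. Theorem~\ref{thm:main} is proved in Appendices~\ref{app:prelim} and~\ref{app:proof}. Averaging it over $\{\cS_t\}$ and applying Jensen's inequality recovers their corollary as well.

\begin{corollary}\label{cor:random}
For random participation, the full expectation of the left side of \eqref{eq:main} is at most
\[
\frac{17\sqrt{(1+\E[\tau_{\avg}])L\sigma^2\Delta_f}}{\sqrt{NKT}}+\frac{\E[\tau](20L\Delta_f+3F_0)}{T}.
\]
\end{corollary}

\begin{remark}[Why the Drift Is Small]
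The drift at a visit is driven by the server directions since the previous visit, and it affects the server until the next visit. For a given client, each server direction thus drives at most one visit, whose error lasts at most $\tau+1$ rounds. The squared drift carries a factor $(\eta_lKL)^2\le1/(100\tau)$, which pays for this lifetime.
\end{remark}

\begin{remark}[FedSUM-CR]
In \citet{you2025}, the proof of Lemma~E.4 ends with the coefficient $24\eta_l^2K^2\tau_{\max}^2L^2$, whereas the statement of that lemma and the later argument need $\tau_{\max}$ in place of $\tau_{\max}^2$. No such extra factor arises when one counts by visits, so our proof also confirms the stated rate for FedSUM-CR.
\end{remark}

The delay $\tau_t$ is determined by the slowest client. A small change in the proof discounts old gradients according to how few clients hold them. Define
\[
c_{t,p}=\sqrt{\frac{|\{i:a_{i,t}\le p\}|}{N}},\qquad
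\rho=\frac1T\sum_{t=0}^{T-1}\sum_{p=t-\tau_t}^{t-1}c_{t,p}\ \le\ \tau_{\avg}.
\]

\begin{proposition}\label{prop:weighted}
Theorem~\ref{thm:main} and Corollary~\ref{cor:random} remain true when $\rho$ replaces $\tau_{\avg}$ in both the learning rate and the bound. If the sets $\cS_t$ are independent and $\mathbb{P}(i\in\cS_t)\ge\delta>0$ for all $i$ and $t$, then $1+\E[\rho]\le2/\delta$.
\end{proposition}

The leading term is then at most $25\sqrt{L\sigma^2\Delta_f/(\delta NKT)}$. This covers uniform sampling of $S$ clients ($\delta=S/N$) and independent participation, which are Cases~1 and~2 of \citet{you2025}. Their leading terms contain logarithmic factors. Our $1/T$ term still depends on $\tau_{\max}$. The proposition is proved in Appendix~\ref{app:patterns} and is not needed for Theorem~\ref{thm:main}.

\section{Conclusion}

The FedSUM convergence theorem follows from the orthogonality of the sampling noise, one scalar recursion per client, and one descent estimate. The three algorithms need no separate treatment. The same guarantee holds for every correction built from a fixed convex combination of the server directions since the client's last visit.

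\appendix

\section{Notations and Preliminary Results}\label{app:prelim}

We measure random vectors in the norm $\rms{X}=(\E\norm{X}^2)^{1/2}$. By induction from the two assumptions, this norm is finite for all iterates and gradients. Put
\[
s=\frac{\sigma}{\sqrt{NK}},\qquad \lambda=\eta_lKL .
\]
Let $\bar h_i^{(t)}$ be $h_i^{(t)}$ with each stochastic gradient replaced by $\nabla f_i$ at the same point. It is zero until the client has visited. Define
\[
u^{(t)}=\frac1N\sum_{i=1}^N\bar h_i^{(t+1)}\quad(\text{so }u^{(-1)}=0),\qquad U=\sum_{t=0}^{T-1}\rms{u^{(t)}}^2 .
\]

\begin{lemma}[Noise]\label{lem:noise}
Let $\zeta_i^{(t,k)}=g_i^{(t,k)}-\nabla f_i(x_i^{(t,k)})$. Then $\E\ip{\nabla f(x^{(p)})}{\zeta_i^{(t,k)}}=0$ for $p\le t$, and any fixed sum of $n$ distinct $\zeta$'s has norm $\rms{\cdot}$ at most $\sigma\sqrt n$. In particular,
\begin{equation}\label{eq:noise}
\rms{h_i^{(t)}-\bar h_i^{(t)}}\le\frac{\sigma}{\sqrt K},\qquad
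\rms{v^{(t)}-u^{(t)}}\le s,\qquad
\rms{v^{(t)}}\le\rms{u^{(t)}}+s .
\end{equation}
\end{lemma}

\begin{proof}
Order the samples by round, then client, then local step. Each query point is a function of earlier samples. Given those samples, $\zeta_i^{(t,k)}$ has mean zero and second moment at most $\sigma^2$. It is therefore orthogonal to all earlier $\zeta$'s and to $\nabla f(x^{(p)})$ for $p\le t$, and the bound $\sigma\sqrt n$ follows. Finally, $K(h_i^{(t)}-\bar h_i^{(t)})$ and $NK(v^{(t)}-u^{(t)})$ are sums of at most $K$ and $NK$ distinct $\zeta$'s.
\end{proof}

\section{Convergence Analysis for the FedSUM Family}\label{app:proof}

The next two lemmas apply to all three algorithms. Besides Assumptions~\ref{a:smooth} and~\ref{a:var}, they require only
\begin{equation}\label{eq:steps}
\tau\ge\max\{1,\tau_{\max}\},\qquad \gamma L\le\frac1{10\tau},\qquad \lambda^2\le\frac1{100\tau}.
\end{equation}

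\begin{lemma}[Drift]\label{lem:drift}
For every client $i$, the errors $e_{i,t}=\rms{\bar h_i^{(t+1)}-\nabla f_i(x^{(a_{i,t})})}$ satisfy
\[
\sum_{t=0}^{T-1}e_{i,t}^2\le\frac U6+32\lambda^2s^2T+\Bigl(\tau+\frac16\Bigr)\norm{\nabla f_i(x^{(0)})}^2 .
\]
\end{lemma}

\begin{proof}
Let $t_0,\dots,t_{m+1}$ be as in Section~\ref{sec:participation}. Put $d_0=\norm{\nabla f_i(x^{(0)})}$ and, for $1\le j\le m$,
\[
d_j=L\max_{0\le k<K}\rms{x_i^{(t_j,k)}-x^{(t_j)}},\qquad
M_j=\max_{t_{j-1}\le p<t_j}\rms{u^{(p)}} .
\]
Then $e_{i,t}\le d_j$ for $t_j\le t<t_{j+1}$. For $j\ge1$ this is smoothness, and for $j=0$ it holds because $\bar h_i^{(t+1)}=0$. The maxima $M_j$ range over disjoint sets of rounds, so $\sum_jM_j^2\le U$.

We claim that for $1\le j\le m$,
\begin{equation}\label{eq:recursion}
d_j\le\lambda\Bigl(d_j+d_{j-1}+\tfrac65(M_j+s)+2s\Bigr).
\end{equation}
For FedSUM-B the left side is zero. For the other two methods, write $t=t_j$ and $b=t_{j-1}$, and sum \eqref{eq:local}:
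\[
\frac{x^{(t)}-x_i^{(t,k)}}{\eta_l}
=k\,w_i^{(t)}
+\frac1N\sum_{r<k}\Bigl(\nabla f_i(x_i^{(t,r)})-\bar h_i^{(t)}\Bigr)
+\frac1N\Bigl(\sum_{r<k}\zeta_i^{(t,r)}-k\bigl(h_i^{(t)}-\bar h_i^{(t)}\bigr)\Bigr).
\]
By \eqref{eq:noise}, $\rms{v^{(p)}}\le M_j+s$ for $b\le p<t$. Hence $\rms{w_i^{(t)}}\le M_j+s$. Since $t-b\le2\tau$ by \eqref{eq:gap}, also $L\rms{x^{(t)}-x^{(b)}}\le\frac15(M_j+s)$. Inserting $\nabla f_i(x^{(t)})$ and $\nabla f_i(x^{(b)})$ therefore gives
\[
\rms{\nabla f_i(x_i^{(t,r)})-\bar h_i^{(t)}}\le d_j+\tfrac15(M_j+s)+d_{j-1}.
\]
By Lemma~\ref{lem:noise}, the noise term has norm at most $2\sigma\sqrt K/N\le2Ks$. Adding the three bounds, with $k\le K$ and $N\ge1$, proves \eqref{eq:recursion}.

The bracket in \eqref{eq:recursion} is the inner product of $(d_j,d_{j-1},M_j,2s)$ with $(1,1,\frac65,\frac85)$, a vector of squared length $6$. Thus
\[
d_j^2\le6\lambda^2\bigl(d_j^2+d_{j-1}^2+M_j^2\bigr)+24\lambda^2s^2 .
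\]
Multiply by the lifetime $\ell_j=t_{j+1}-t_j\in[1,2\tau]$ and sum over $j=1,\dots,m$. We have $6\lambda^2\ell_j\le\frac18$ and $\sum_{j\ge1}\ell_j\le T$. Since $W:=\sum_{j\ge1}\ell_jd_j^2$ is at least $\sum_{j\ge1}d_j^2$, we obtain
\[
W\le\tfrac18\bigl(2W+d_0^2+U\bigr)+24\lambda^2s^2T,
\qquad\text{that is,}\qquad
W\le\tfrac16\bigl(d_0^2+U\bigr)+32\lambda^2s^2T .
\]
Finally, $\sum_{t=0}^{T-1}e_{i,t}^2\le t_1d_0^2+W$, and $t_1\le\tau$ by \eqref{eq:gap}.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
We have
\[
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(x^{(t)})}^2
\le\frac{2\Delta_f}{\gamma T}+\bigl(4(1+\tau_{\avg})\gamma L+64\lambda^2\bigr)s^2+\frac{3\tau F_0}{T}.
\]
\end{lemma}

\begin{proof}
Write $G_t=\nabla f(x^{(t)})$. Smoothness gives $f(x^{(t+1)})\le f(x^{(t)})-\gamma\ip{G_t}{v^{(t)}}+\frac{\gamma^2L}{2}\norm{v^{(t)}}^2$. Using $2\ip{G_t}{u^{(t)}}=\norm{G_t}^2+\norm{u^{(t)}}^2-\norm{G_t-u^{(t)}}^2$ and taking expectations,
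\begin{equation}\label{eq:descent}
\begin{aligned}
\rms{G_t}^2+\rms{u^{(t)}}^2\le{}&\frac2\gamma\,\E\bigl[f(x^{(t)})-f(x^{(t+1)})\bigr]\\
&+\rms{G_t-u^{(t)}}^2+2\,\E\ip{G_t}{u^{(t)}-v^{(t)}}+\gamma L\rms{v^{(t)}}^2 .
\end{aligned}
\end{equation}
Consider the scaled path length
\[
P_t=\gamma L\sum_{p=t-\tau_t}^{t-1}\rms{v^{(p)}} .
\]
By \eqref{eq:server}, $L\rms{x^{(t)}-x^{(a)}}\le P_t$ whenever $t-\tau_t\le a\le t$. Taking $a=a_{i,t}$ for each client gives
\begin{equation}\label{eq:bias}
\rms{G_t-u^{(t)}}^2\le\Bigl(P_t+\frac1N\sum_ie_{i,t}\Bigr)^2\le2P_t^2+\frac2N\sum_ie_{i,t}^2 .
\end{equation}
All noise terms in $u^{(t)}-v^{(t)}$ were drawn in round $t-\tau_t$ or later. So Lemma~\ref{lem:noise} gives
\begin{equation}\label{eq:correlation}
\E\ip{G_t}{u^{(t)}-v^{(t)}}=\E\ip{G_t-G_{t-\tau_t}}{u^{(t)}-v^{(t)}}\le sP_t .
\end{equation}
By Cauchy--Schwarz and \eqref{eq:steps}, $2P_t^2\le\frac{\gamma L}{5}\sum_{p=t-\tau_t}^{t-1}\rms{v^{(p)}}^2$. Using $2s\rms{v^{(p)}}\le s^2+\rms{v^{(p)}}^2$ and then $\rms{v^{(p)}}^2\le2\rms{u^{(p)}}^2+2s^2$, we get
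\begin{equation}\label{eq:window}
2P_t^2+2sP_t+\gamma L\rms{v^{(t)}}^2
\le\gamma L\sum_{p=t-\tau_t}^{t}\Bigl(\tfrac65\rms{v^{(p)}}^2+s^2\Bigr)
\le\gamma L\sum_{p=t-\tau_t}^{t}\Bigl(3\rms{u^{(p)}}^2+4s^2\Bigr).
\end{equation}
The windows $\{t-\tau_t,\dots,t\}$ have total size $(1+\tau_{\avg})T$, and each $p$ lies in at most $\tau_{\max}+1\le2\tau$ of them. The right side of \eqref{eq:window} therefore sums over $t$ to at most $\frac35U+4(1+\tau_{\avg})\gamma Ls^2T$. Now sum \eqref{eq:descent} over $t$, and use \eqref{eq:bias}--\eqref{eq:window} and Lemma~\ref{lem:drift}:
\[
\sum_{t=0}^{T-1}\rms{G_t}^2+U
\le\frac{2\Delta_f}{\gamma}+\Bigl(\frac35+\frac13\Bigr)U+\bigl(4(1+\tau_{\avg})\gamma L+64\lambda^2\bigr)s^2T+\Bigl(2\tau+\frac13\Bigr)F_0 .
\]
Since $\frac35+\frac13<1$ and $\tau\ge1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\bar\tau=\max\{1,\tau_{\avg}\}$. The prescribed learning rates give
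\[
\gamma=\min\left\{\frac1{10\tau L},\ \sqrt{\frac{\Delta_f}{\bar\tau Ls^2T}}\right\},\qquad
\lambda^2=\tau(\gamma L)^2\le\frac{\gamma L}{10}.
\]
So \eqref{eq:steps} holds, and $4(1+\tau_{\avg})\gamma L+64\lambda^2\le15\bar\tau\gamma L$. With $R=\sqrt{\bar\tau Ls^2\Delta_f/T}$,
\[
\frac{2\Delta_f}{\gamma T}\le\frac{20\tau L\Delta_f}{T}+2R,\qquad 15\bar\tau\gamma Ls^2\le15R .
\]
Substituting these bounds in Lemma~\ref{lem:descent} gives \eqref{eq:main}.
\end{proof}

\section{A Refinement for Client Participation Patterns}\label{app:patterns}

\begin{proof}[Proof of Proposition~\ref{prop:weighted}]
In the proof of Lemma~\ref{lem:descent}, redefine $P_t=\gamma L\sum_{p=t-\tau_t}^{t-1}c_{t,p}\rms{v^{(p)}}$. Inequality \eqref{eq:bias} still holds, because
\[
\frac LN\sum_i\rms{x^{(t)}-x^{(a_{i,t})}}\le\gamma L\sum_{p=t-\tau_t}^{t-1}c_{t,p}^2\rms{v^{(p)}}\le P_t .
\]
For \eqref{eq:correlation}, write $u^{(t)}-v^{(t)}=\sum_i\varepsilon_i$ with $\varepsilon_i=(\bar h_i^{(t+1)}-h_i^{(t+1)})/N$. By Lemma~\ref{lem:noise}, $\E\ip{G_{a_{i,t}}}{\varepsilon_i}=0$ and $\rms{\sum_{i:a_{i,t}\le p}\varepsilon_i}\le c_{t,p}s$. Telescoping each $G_t-G_{a_{i,t}}$ gives
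\[
\E\ip{G_t}{u^{(t)}-v^{(t)}}=\sum_{p=t-\tau_t}^{t-1}\E\Bigl\langle G_{p+1}-G_p,\sum_{i:a_{i,t}\le p}\varepsilon_i\Bigr\rangle\le sP_t .
\]
Since $\sum_{p=t-\tau_t}^{t-1}c_{t,p}\le\tau$ and $c_{t,t}=1$, the weighted Cauchy--Schwarz inequality gives \eqref{eq:window} with the $p$th summand multiplied by $c_{t,p}\le1$. The total weight of the windows is $(1+\rho)T$. Lemma~\ref{lem:descent} thus holds with $\rho$ in place of $\tau_{\avg}$, and the theorem and corollary follow as before.

For the last claim, take expectations over $\{\cS_t\}$. For $0\le n\le t+1$, the event $a_{i,t}\le t-n$ means that client $i$ missed rounds $t-n+1,\dots,t$, which has probability at most $(1-\delta)^n$. By Jensen's inequality, $\E[c_{t,t-n}]\le(1-\delta)^{n/2}\le(1-\delta/2)^n$. Summing over $n$ and averaging over $t$ gives $1+\E[\rho]\le2/\delta$.
\end{proof}

\end{document}
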